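\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{open}{Open Problem}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\tdim}{\mathsf{Tdim}}
\newcommand{\vc}{\mathsf{VC}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\E}{\mathbb{E}}

\title{When is online learning with consistent oracle polynomial?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent oracle returns some function from a hypothesis class that fits the examples seen so far. For an online learner with no other access to the class, the general mistake bounds of Assos et al.~(COLT'23) and of Kozachinskiy and Steifer (COLT'24) are exponential in the Littlestone dimension or in the threshold dimension. We determine when this cost is necessary. For classes of Littlestone dimension $d$, VC dimension $v$ and threshold dimension $m$, the optimal number of mistakes is $\min\{2^d,(2m/v)^v\}^{\Theta(1)}$. For every individual class of bounded VC dimension, it is polynomially equivalent to the threshold dimension.

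We also settle randomized proper learning in this model. For every Littlestone class with at least two functions, the optimal loss in $T$ rounds is $\Theta(T^{k/(k+1)})$, where the integer $k$ is a combinatorial rank of the class.
\end{abstract}

\section{Introduction}

\paragraph*{Overview of online learning.}
An online learner receives points of a domain $X$ one at a time, guesses the label of each, and then sees the correct label. The labels agree with some function from a class $H\subseteq\{0,1\}^X$. Littlestone~\cite{littlestone} proved that the best possible bound on the number of wrong guesses is a combinatorial parameter of $H$, its Littlestone dimension.

Two more parameters will matter to us. The VC dimension governs learning from random examples. The \emph{threshold dimension} is the size of the largest system of thresholds that can be found inside $H$. It is finite exactly when the Littlestone dimension is~\cite{shelah,hodges,almm}. Thus long systems of thresholds are the only thing that makes online learning impossible.

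\paragraph*{Oracles for online learning.}
Littlestone's algorithm needs the Littlestone dimensions of subclasses of $H$, and these are hard to compute~\cite{frances,manurangsi}. To learn from random examples, it is enough to find any function from $H$ that fits the data. Assos et al.~\cite{assos} showed that an oracle for this task, the \emph{consistent oracle}, suffices for online learning too. Their algorithm makes $\min\{2^{O(d)},2^{O(m)}\}$ mistakes on classes of Littlestone dimension $d$ and threshold dimension $m$. Kozachinskiy and Steifer~\cite{ks} gave a simpler algorithm with $O(256^d)$ mistakes, and a lower bound of $3^d$. Attias, Hanneke and Ramaswami~\cite{ahr25} proved a lower bound of $\Omega(2^d)$ for randomized learners with an empirical risk minimization (ERM) oracle.

These lower bounds concern the worst class of a given Littlestone dimension. They do not say on which classes the oracle is expensive. Both~\cite{assos} and~\cite{ks} suggest that oracle-based algorithms may do much better than their exponential guarantees, and it is natural to ask when they do.

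Even less is known about \emph{proper} learners, which must predict with a random function from $H$. Assos et al.\ bound the expected loss in $T$ rounds by $\widetilde O(T^{(2m+2)/(2m+3)})$. Kozachinskiy and Steifer ask whether their algorithm has a proper version. With full access to the class, a loss of $O(d\log T)$ is achievable~\cite{cm}.

\paragraph*{Our results.}
Let $M(d,v,m)$ be the optimal mistake bound with a consistent oracle for classes whose Littlestone, VC and threshold dimensions are at most $d$, $v$ and $m$. Our main result is that, for all $d\ge1$ and $1\le v\le m$,
\begin{equation}\label{eq_main}
\log\big(M(d,v,m)+1\big)=\Theta\left(\min\left\{d,\ v\log\frac{2m}{v}\right\}\right),
\end{equation}
with absolute implied constants. The main work is an upper bound of $(2m/v)^{O(v)}$ mistakes (Theorem~\ref{thm_upper}). It is attained by an efficient algorithm that knows none of the parameters. For $v=m$ it is the bound $2^{O(m)}$ of Assos et al., and for fixed $v$ it is polynomial in $m$. The matching lower bound (Theorem~\ref{thm_lower}) also applies to randomized learners that can run ERM on the points they have seen.

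The upper bound gives a counterpart of Littlestone's theorem for this model. On \emph{every} class of threshold dimension $m$, a learner can be forced to make $m-1$ mistakes, even if it knows the class up to a renaming of the points (Proposition~\ref{prop_simple}). So, when the VC dimension is bounded, the threshold dimension determines the mistake bound of each class up to a polynomial. This does not follow from bounds in terms of $d$. For instance, the root-to-leaf paths of a binary tree of depth $d$ have $v=1$, while their other two dimensions are linear in $d$.

For proper learning, we find the optimal rate of every class (Theorem~\ref{thm_proper}). The possible rates are exactly
\[1,\quad T^{1/2},\quad T^{2/3},\quad T^{3/4},\quad\ldots,\quad T,\]
and one algorithm attains all of them. The worst rate for Littlestone dimension $d$ is $T^{d/(d+1)}$.

We do not determine the constants in~\eqref{eq_main}.
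\begin{open}
For a fixed $v$, what is the infimum of all $c$ such that $O(m^c)$ mistakes suffice for classes of VC dimension $v$ and threshold dimension $m$?
\end{open}

\paragraph*{Techniques and related work.}
The algorithm in Theorem~\ref{thm_upper} is, up to minor details, that of Assos et al. They also observed that a long run of it produces a dense triangular pattern of errors. From a pattern of length $n$ they greedily extract $\Omega(\log n)$ thresholds. We show how to extract about $v\cdot n^{\Omega(1/v)}$.

This is a Ramsey-type problem. Its closest relative is the Erd\H{o}s--Hajnal property of graphs of bounded VC dimension, conjectured by Fox, Pach and Suk~\cite{fps} and proved by Nguyen, Scott and Seymour~\cite{nss}. Sun, Wang and Zeng~\cite{swz} improved the exponent there to $(Cv)^{-v}$. Our problem differs in two ways. Each position in the pattern carries many points, so the number of ``colours'' is not bounded by a constant. Also, the pattern is not symmetric, and its transpose can have VC dimension exponential in $v$~\cite{assouad}. One can reach some polynomial bound for each fixed $v$ through these theorems, but this route gives a degree at least doubly exponential in $v$.

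We do not use these theorems. As in~\cite{ls,fps}, we group together functions that are close to each other. We do so at many nested scales, and control the errors by chaining along a random binary tree. Paying for each scale separately would give only $m^{O(v\log m)}$. The new ingredient is a Sauer--Shelah lemma for adaptive queries that are announced in advance (Lemma~\ref{lem_count}), which pays for all scales at once. Its proof starts from the known counting argument behind order shattering and the tree versions of the Sauer--Shelah lemma~\cite{pajor,ars,bhaskar,walker}.

\paragraph*{Applications.}
If $H$ is given as a truth table, Theorem~\ref{thm_upper} yields a polynomial-time learner with $(2m/v)^{O(v)}$ mistakes. If the oracle also reports when a sample is not realizable, the reduction of~\cite{bps} yields an agnostic learner with expected regret $(2m/v)^{O(v)}\sqrt{T\log T}$. The number of oracle calls in such reductions is studied in~\cite{ahr26}.

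\paragraph*{Organization.}
Section~\ref{sec_prel} collects standard facts. Section~\ref{sec_model} defines the model and proves the lower bound for individual classes. Sections~\ref{sec_alg} and~\ref{sec_lower} prove the two halves of~\eqref{eq_main}. Section~\ref{sec_proper} treats proper learning.

\section{Preliminaries}\label{sec_prel}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the binary logarithm. The domain $X$ is an infinite set, and a class is a non-empty $H\subseteq\{0,1\}^X$. An \emph{example} is a pair $(x,y)\in X\times\{0,1\}$. A function $h$ \emph{agrees} with it if $h(x)=y$, and \emph{errs} on it otherwise.

A finite set of points is \emph{shattered} by $H$ if each of its labelings extends to a function from $H$. The largest size of a shattered set is $\vc(H)$. A \emph{ladder} of length $m$ consists of $h_1,\ldots,h_m\in H$ and $p_1,\ldots,p_m\in X$ such that
\[h_i(p_j)=1\iff i\le j.\]
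The threshold dimension $\tdim(H)$ is the largest length of a ladder. Clearly, $\vc(H)\le\tdim(H)$. Finally, consider complete binary trees with a point at each inner node and with labels $0$ and $1$ on the two edges leaving it. The Littlestone dimension $\ldim(H)$ is the largest depth of such a tree in which the examples along every root-to-leaf path agree with some function from $H$. Each dimension is infinite if there is no largest value.

We use the following standard facts.

\begin{prop}[\cite{littlestone,shelah,hodges}]\label{prop_ldim}
We have $\ldim(H)\le\log|H|$. If a point splits $H$, according to the value at this point, into two non-empty classes of Littlestone dimension at least $d$, then $\ldim(H)\ge d+1$. If $\ldim(H)$ is infinite, then so is $\tdim(H)$.
\end{prop}

\begin{prop}[Sauer--Shelah lemma~\cite{sauer}]\label{prop_sauer}
If $\vc(H)\le v$ and $1\le v\le N$, then $H$ has at most $(eN/v)^v$ different restrictions to any set of at most $N$ points.
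\end{prop}

\begin{prop}[\cite{hw}]\label{prop_net}
There is an absolute constant $c_0$ with the following property. Let $Y$ be a finite non-empty set, let $F\subseteq\{0,1\}^Y$ have VC dimension at most $v$, where $v\ge1$, and let $0<\varepsilon<1$. Then there is a set of at most $c_0v/\varepsilon^2$ points of $Y$ such that any two functions from $F$ that coincide on this set differ on at most $\varepsilon|Y|$ points.
\end{prop}

The last statement is the $\varepsilon$-net theorem for the symmetric differences of members of $F$, which have VC dimension $O(v)$.

\section{The model and a simple lower bound}\label{sec_model}

The \emph{game for a class $H$} is played by Learner and Adversary. At the start, Adversary names some $f_0\in H$. Then, in round $r=1,2,\ldots$,
\begin{itemize}
\item Adversary names a point $x_r\in X$;
\item Learner names a prediction $\widehat y_r\in\{0,1\}$;
\item Adversary names a label $y_r$ and a function $f_r\in H$ that agrees with all of $(x_1,y_1),\ldots,(x_r,y_r)$.
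\end{itemize}
A mistake is a round with $\widehat y_r\ne y_r$. The functions $f_r$ are the answers of the oracle. This is the game of~\cite{ks} with an initial call on the empty sample added, which changes the optimal number of mistakes by at most one.

A strategy of Learner sees the moves of Adversary, but not the class. We define $M(d,v,m)$ as the least $n$ for which a single strategy makes at most $n$ mistakes in the game for every $H$ with $\ldim(H)\le d$, $\vc(H)\le v$ and $\tdim(H)\le m$.

Thresholds on an unknown order are known to be hard for oracle-based learners~\cite{ahr25}. The same is true of any class that contains them. For a permutation $\pi$ of $X$, let $H\circ\pi=\{h\circ\pi\mid h\in H\}$.

\begin{prop}\label{prop_simple}
Let $\tdim(H)\ge m\ge1$. For every strategy of Learner, there is a permutation $\pi$ such that Adversary can force $m-1$ mistakes in the game for $H\circ\pi$.
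\end{prop}
\begin{proof}
Take a ladder $h_1,\ldots,h_m,p_1,\ldots,p_m$. The permutation will move only $p_1,\ldots,p_{m-1}$, and Adversary defines it during the play. It starts with $a=1$, $b=m-1$ and $f_0=h_1\circ\pi$. In round $r\le m-1$ it names $p_r$ and then $y_r=1-\widehat y_r$. If $y_r=0$, it sets $\pi(p_r)=p_a$ and increases $a$ by one. If $y_r=1$, it sets $\pi(p_r)=p_b$ and decreases $b$ by one. It then names $f_r=h_a\circ\pi$.

Points labeled $0$ have been sent to points $p_j$ with $j<a$. Points labeled $1$ have been sent to points $p_j$ with $j\ge a$, and the same will happen to those where $\pi$ is still undefined. Hence $f_r$ agrees with all examples so far and does not depend on later choices.
\end{proof}

\section{The algorithm}\label{sec_alg}

\begin{theorem}\label{thm_upper}
There are an absolute constant $C$ and a single strategy of Learner with the following property. For all integers $1\le v\le m$ and every class $H$ with $\vc(H)\le v$ and $\tdim(H)\le m$, the strategy makes at most $(2m/v)^{Cv}$ mistakes in the game for $H$.

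The number of arithmetic operations and function evaluations in a round is at most linear in the number of earlier mistakes.
\end{theorem}

The strategy is Algorithm~\ref{alg_main}. It restarts the weighted majority algorithm~\cite{lw} on a growing pool of answers of the oracle. The claim about its running time is immediate.

\begin{algorithm}
\caption{Weighted majority in phases, after~\cite{assos}}\label{alg_main}
$h_0:=f_0$\;
\For{phase $j=1,2,\ldots$}{
give weight $1$ to each of $h_0,\ldots,h_{j-1}$\;
\While{this phase has fewer than $q_j=\lceil7\log(j+1)\rceil$ mistakes}{
predict by the weighted majority vote of $h_0,\ldots,h_{j-1}$\;
after a mistake, halve the weights of the functions that erred\;
}
$h_j:=$ the latest answer of the oracle\;
}
\end{algorithm}

The mistakes of this algorithm form the following structure.

\begin{definition}
Let $Z=[n]\times[q]$, and call $j$ the \textbf{index} of $(j,a)\in Z$. Functions $g_1,\ldots,g_n\colon Z\to\{0,1\}$ form a \textbf{staircase} of length $n$ if
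\begin{itemize}
\item for $j\le i$, we have $g_i(j,a)=0$ for all $a$;
\item for $j>i$, we have $g_i(j,a)=1$ for at least $q/4$ values of $a$.
\end{itemize}
For $z',z\in Z$, we write $z'\to z$ if $g_i(z)=1$, where $i$ is the index of $z'$. A \textbf{chain} is a subset of $Z$ in which any two distinct elements are joined by an arrow.
\end{definition}

Note that an arrow always goes from a smaller index to a larger one.

\begin{prop}\label{prop_chain}
There is an absolute constant $C'$ such that, for all integers $1\le v\le k$, every staircase of VC dimension at most $v$ and length at least $(2k/v)^{C'v}$ has a chain of size $k$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Suppose that $n\ge1$ phases have been completed. List the $q_j$ examples on which the algorithm made a mistake in phase $j$. For $i\ge j$, the function $h_i$ agrees with all of them. Now let $i<j$, and let $h_i$ err on $t$ of them. Each mistake multiplies the total weight by at most $3/4$, so $2^{-t}\le j(3/4)^{q_j}$. Hence
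\[t\ge0.41q_j-\log j\ge q_j/4.\]
Repeat each list a whole number of times so that all lists have the same length $q$. Set $g_i(j,a)=1$ if $h_i$ errs on the $a$th example of the $j$th list. Then $g_1,\ldots,g_n$ is a staircase. Its VC dimension is at most $v$, because the points underlying a shattered subset of $Z$ are distinct and shattered by $H$.

We claim that it has no chain of size $2m+3$. Such a chain would have $m+2$ elements whose examples carry the same label $y$. Let $j_1<\cdots<j_{m+2}$ be their indices and $p_1,\ldots,p_{m+2}$ their points. Then $h_{j_r}(p_s)\ne y$ exactly when $r<s$. If $y=1$, we get a ladder of length $m+2$ by reversing the order. If $y=0$, we get a ladder of length $m+1$ by dropping the first point and the last function. Both contradict $\tdim(H)\le m$.

By Proposition~\ref{prop_chain}, $n<(10m/v)^{C'v}\le(2m/v)^{4C'v}$. So the number of completed phases is finite. If $n$ is this number, there are at most $(n+1)q_{n+1}\le(2m/v)^{O(v)}$ mistakes.
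\end{proof}

The rest of this section proves Proposition~\ref{prop_chain}.

\subsection*{A Sauer--Shelah lemma with lookahead}

The VC dimension does not limit the number of outcomes of adaptive queries, as binary search over thresholds shows. It does limit this number when the queries must be announced in advance. In the next lemma, each stage may contain exponentially many queries in $s$, provided that they were fixed $s$ stages earlier. Still, a stage reveals only $O(v)$ bits on average.

\begin{lemma}\label{lem_count}
Let $\kappa,v,L$ be positive integers, and let $(g_i)_{i\in A}$ be a non-empty family of Boolean functions of VC dimension at most $v$. Suppose that each $i\in A$ is assigned a binary word $c_0(i)c_1(i)\ldots c_L(i)$, where $c_t(i)$ consists of segments $c_{t,0}(i),\ldots,c_{t,t}(i)$, and $c_{t,s}(i)$ has length $\kappa v16^s$. The segments $c_{t,0}(i)$ are arbitrary. For $s\ge1$, the segment $c_{t,s}(i)$ records the values of $g_i$ on a list of points that depends only on $t$, $s$ and $c_0(i)\ldots c_{t-s}(i)$.

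Then the number of different words is at most $32^{vL}e^{2\kappa v(L+1)}$.
\end{lemma}
\begin{proof}
For a set $S$ of binary words of equal length, let $S_u$ be the set of its words with prefix $u$. We define when $S$ \emph{branches} at a set $I$ of positions. For $I=\varnothing$, this means that $S\neq\varnothing$. Otherwise, let $p=\min I$. Then it means that, for some $u$ of length $p-1$, both $S_{u0}$ and $S_{u1}$ branch at $I\setminus\{p\}$. If $S$ branches at $I$, then so does every superset of $S$, and the words of $S$ show all $2^{|I|}$ patterns on $I$.

Every non-empty $S$ branches at no fewer than $|S|$ sets. This is clear for $|S|=1$. Otherwise, let $u$ be the longest common prefix of the words in $S$, and let $p=|u|+1$. The sets at which $S_{u0}$ or $S_{u1}$ branches contain only positions after $p$. The set $S$ branches at each of them. It also branches at $I\cup\{p\}$ whenever both $S_{u0}$ and $S_{u1}$ branch at $I$. By induction, this gives at least $|S_{u0}|+|S_{u1}|=|S|$ sets.

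Now let $S$ be the set of words from the lemma, and suppose that it branches at $I$. For a position $p$ in a segment $c_{t,s}$, put $s(p)=s$, and call $p$ \emph{pending} at time $\tau$ if $t-s\le\tau<t$.

We claim that at most $v$ positions of $I$ are pending at any time $\tau$. Let $I'$ consist of the positions of $I$ that come after $c_\tau$. Removing the smaller positions one by one, we see from the definition that $S$ branches at $I'$. If $I'$ is non-empty, the prefix that witnesses this covers all of $c_0\ldots c_\tau$. So there is a single value of $c_0\ldots c_\tau$ whose extensions in $S$ show all patterns on $I'$. This value determines the points queried at the pending positions. Therefore the points at the pending positions of $I$ are distinct and shattered, which proves the claim.

A position $p$ is pending at exactly $s(p)$ times from $\{0,\ldots,L-1\}$. Hence $\sum_{p\in I}s(p)\le vL$. The number of sets $I$ satisfying this inequality is at most
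\[\sum_{I}32^{\,vL-\sum_{p\in I}s(p)}=32^{vL}\prod_p\big(1+32^{-s(p)}\big)\le32^{vL}\exp\Big((L+1)\kappa v\sum_{s\ge0}2^{-s}\Big),\]
where the first sum is over all sets of positions.
\end{proof}

\subsection*{Finding a long chain}

Fix a staircase of VC dimension at most $v$. Put $\eta=1/100$, and write $\widehat B=B\times[q]$ for $B\subseteq[n]$. A \emph{random part} of a partition is always chosen with probability proportional to its size.

We will place random elements of $Z$ at the leaves of a binary tree of depth $L$, so that nearby leaves have very similar functions. With constant probability, an element then receives arrows from an entire subtree to its left. This produces a chain of size $2^{\Omega(L)}$. To gain another factor of $v$, we enlarge each leaf to a chain of size $v$. Elements that cannot be enlarged are collected in a set $W$. The next lemma makes the arrows into $W$ negligible.

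\begin{lemma}\label{lem_sparse}
Suppose that $W\subseteq Z$ has no chain of size greater than $\ell$. Then every non-empty $B\subseteq[n]$ has a partition into at most $\eta^{-\ell-1}+1$ parts with the following property. If $B'$ is a random part, and $z',z$ are independent uniform elements of $\widehat{B'}$, then
\[\Pr[z'\to z\text{ and }z\in W]\le2\eta.\]
\end{lemma}
\begin{proof}
Call a non-empty $S\subseteq[n]$ \emph{sparse} if, for each $z\in W\cap\widehat S$, at most $\eta|S|$ indices $i\in S$ satisfy $g_i(z)=1$. Every non-empty $S$ has a sparse subset of size at least $\eta^\ell|S|$. Indeed, while the current set is not sparse, take an element $z$ that shows this, and keep only the indices $i$ with $g_i(z)=1$. The elements taken form a chain in $W$, so there are at most $\ell$ steps.

Remove such sparse subsets from $B$ until at most $\eta|B|$ indices remain. Each removed set has size at least $\eta^{\ell+1}|B|$. The parts are the removed sets and the remainder, if it is non-empty. The remainder is chosen with probability at most $\eta$. On any other part, the event in question has probability at most $\eta$.
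\end{proof}

\begin{lemma}\label{lem_step}
There is an absolute constant $C_1$ such that the following holds for every integer $L\ge1$ and for $D=2^{C_1vL}$. Let $A\subseteq[n]$ have size at least $D$. Let $W\subseteq\widehat A$ have size $\delta|\widehat A|$ and no chain of size greater than $\ell$, where $0\le\ell\le100v$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] there is a chain of size at least $v(2^{L/32}-1)$;
\item[(b)] there are $E\subseteq A$ and $U\subseteq\widehat E$ such that $|E|\ge|A|/D$, $|U|\ge(\delta+\eta)|\widehat E|$, and $U$ has no chain of size greater than $\ell+v$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop_chain}]
Take $L=\lceil32\log(2k/v)\rceil\le33\log(2k/v)$ and $C'=3333C_1$, so that $n\ge D^{101}$. Apply Lemma~\ref{lem_step} with $A=[n]$, $W=\varnothing$ and $\ell=0$. Whenever (b) holds, apply it again with $E$, $U$ and $\ell+v$. After $t\le100$ repetitions, we have $|A|\ge D^{101-t}$, $\ell=tv$ and $\delta\ge t\eta$, so the lemma still applies. For $t=100$, outcome (b) is impossible. Hence (a) holds at some point, and it gives a chain of size at least $2k-v\ge k$.
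\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_step}]
We assume that (b) fails, and we prove (a).

\medskip
\textbf{Step 1: nested partitions.}
Fix an integer $\kappa\ge\max\{700,10^4c_0\}$. For each non-empty $B\subseteq A$ and each $s\ge1$, apply Proposition~\ref{prop_net} to $\widehat B$ with $\varepsilon=\eta4^{-s}$. Pad the resulting set to a list $N(B,s)$ of exactly $\kappa v16^s$ elements.

Starting from $P_{-1}=\{A\}$, we define partitions $P_0,\ldots,P_L$ of $A$. To obtain $P_t$, we refine each part $B$ of $P_{t-1}$ twice. For $0\le r<t$, let $B^r$ be the part of $P_r$ containing $B$. First we split $B$ according to the values of $g_i$ on the lists $N(B^{t-s},s)$, for $s=1,\ldots,t$. Then we split each piece by Lemma~\ref{lem_sparse}, into at most $100^{100v+1}+1\le2^{\kappa v}$ parts.

For $i\in B$, let $c_{t,s}(i)$ record the values of $g_i$ on $N(B^{t-s},s)$, and let $c_{t,0}(i)$ be the number of the part containing $i$ in the second split. Two indices lie in the same part of $P_t$ exactly when they have the same $c_0\ldots c_t$. So Lemma~\ref{lem_count} applies, and $|P_L|\le32^{vL}e^{2\kappa v(L+1)}$. We can therefore choose the absolute constant $C_1$ so that
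\begin{equation}\label{eq_size}
(e2^L)^v\,|P_L|\le\eta D.
\end{equation}
By construction, the partitions have two further properties.
\begin{itemize}
\item[(P1)] Let $r\ge0$, $s\ge1$ and $B\in P_r$. If $i,i'\in B$ lie in the same part of $P_{r+s}$, then $g_i$ and $g_{i'}$ differ on at most $\eta4^{-s}|\widehat B|$ elements of $\widehat B$.
\item[(P2)] Let $r\ge0$. If $B$ is a random part of $P_r$, and $z',z$ are independent uniform elements of $\widehat B$, then $\Pr[z'\to z\text{ and }z\in W]\le2\eta$.
\end{itemize}

\textbf{Step 2: a random tree.}
Consider the complete binary tree of depth $L$. Its nodes are binary words, and $u0$ is the left child of $u$. We count a node as lying below itself. We give each node $u$ a random \emph{block} $B_u\in P_{|u|}$. The block of the root is a random part of $P_0$. Given $B_u$, the blocks $B_{u0}$ and $B_{u1}$ are independent random parts of the partition that $P_{|u|+1}$ induces on $B_u$. Finally, for each leaf $w$ we independently choose a uniform element $z_w\in\widehat{B_w}$.

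Thus $B_u$ is distributed as a random part of $P_{|u|}$. Given $B_u$, the choices below $u0$ are independent of those below $u1$, and $z_w$ is uniform in $\widehat{B_u}$ for each leaf $w$ below $u$. In particular, $z_w$ is uniform in $\widehat A$.

\medskip
\textbf{Step 3: short chains at the leaves.}
For every non-empty $E\subseteq A$, fix a maximal family of disjoint chains of size $v$ in $\widehat E\setminus W$. Let $U(E)$ be the set of elements of $\widehat E$ outside these chains. Let $\Pi(E)$ be the partition of $\widehat E$ into these chains and the singletons of $U(E)$. A chain in $U(E)$ has at most $\ell$ elements in $W$ and, by maximality, fewer than $v$ outside $W$. Since (b) fails,
\begin{equation}\label{eq_left}
|U(E)|<(\delta+\eta)|\widehat E|\qquad\text{whenever }|E|\ge|A|/D.
\end{equation}

We go through the leaves from right to left, and define for each leaf $w$ a chain $K_w\ni z_w$ of size at most $v$. Let $Y_w$ be the union of the chains of the leaves to the right of $w$. Split $B_w$ into \emph{cells} according to the restriction of $g_i$ to $Y_w$. As $|Y_w|\le v2^L$, there are at most $(e2^L)^v$ cells by Proposition~\ref{prop_sauer}. Let $E_w$ be the cell containing the index of $z_w$, and let $K_w$ be the member of $\Pi(E_w)$ containing $z_w$. Call $w$ \emph{full} if $z_w\notin U(E_w)$. In that case $|K_w|=v$.

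We need three facts about these chains.
\begin{itemize}
\item[(K1)] If $w'$ is to the left of $w$, $z\in K_w$ and $z_{w'}\to z$, then $z'\to z$ for all $z'\in K_{w'}$.
\item[(K2)] Given all the blocks and all the chains, each $z_w$ is uniform in $K_w$.
\item[(K3)] For every leaf $w$, we have $\Pr[w\text{ is not full and }z_w\notin W]\le2\eta$.
\end{itemize}
Fact (K1) holds because $z\in Y_{w'}$, and the indices of all elements of $K_{w'}$ lie in one cell.

For (K2), fix the blocks. The chains to the right of $w$ determine a partition of $\widehat{B_w}$, and $K_w$ is its member containing $z_w$. Hence, for any possible outcome $(k_w)_w$, the event ``$K_w=k_w$ for all $w$'' is the product event ``$z_w\in k_w$ for all $w$''.

For (K3), fix the blocks and the elements chosen to the right of $w$. The cells of $B_w$ are now fixed, and $z_w$ is still uniform in $\widehat{B_w}$. The probability that $|E_w|<|A|/D$ is at most $(e2^L)^v|A|/(D|B_w|)$. Since $\E[|A|/|B_w|]=|P_L|$, the average of this bound is at most $\eta$ by~\eqref{eq_size}. Together with~\eqref{eq_left}, this shows that $w$ is not full with probability at most $\delta+2\eta$. The event $z_w\in W$ has probability $\delta$ and implies that $w$ is not full. Subtracting gives (K3).

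\medskip
\textbf{Step 4: arrows from a whole subtree.}
Let $w$ be a leaf and $z\in K_w$. Say that the pair $(w,z)$ is \emph{good} at an inner node $u$ if $w$ is below $u1$, and $z'\to z$ for every leaf $w'$ below $u0$ and every $z'\in K_{w'}$. We claim that, whenever $w$ is below $u1$,
\begin{equation}\label{eq_good}
\Pr[w\text{ is full and }(w,z_w)\text{ is good at }u]\ge1/16.
\end{equation}

Let $r=|u|$, and fix a leaf $w'$ below $u0$. Given $B_u$, the elements $z_{w'}$ and $z_w$ are independent and uniform in $\widehat{B_u}$. The first has the smaller index with probability $\frac12(1-1/|B_u|)$. By the definition of a staircase,
\[\Pr[z_{w'}\to z_w]\ge\frac18\,\E\Big[1-\frac1{|B_u|}\Big]=\frac18\Big(1-\frac{|P_r|}{|A|}\Big)\ge\frac18-\eta,\]
where the last step uses~\eqref{eq_size} and $|A|\ge D$. By (P2) and (K3), with probability at least $1/8-5\eta$ we have $z_{w'}\to z_w$ and $w$ is full.

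Now list the leaves below $u0$ from left to right, and associate with each of them the function $g_i$, where $i$ is the index of its chosen element. Each inner node below $u0$ is the lowest common ancestor of exactly one pair of consecutive leaves. There are at most $2^{s-1}$ such nodes at depth $r+s$. For such a node, the indices of its two leaves lie in the same part of $P_{r+s}$. Given $B_u$ and all the blocks and elements chosen below $u0$, the element $z_w$ is uniform in $\widehat{B_u}$. So, by (P1), the functions of the leaves below $u0$ all take the same value at $z_w$, except with probability at most
\[\sum_{s\ge1}2^{s-1}\eta4^{-s}\le\eta.\]
If they all take the same value and $z_{w'}\to z_w$, then $(w,z_w)$ is good at $u$ by (K1). As $1/8-6\eta>1/16$, this proves~\eqref{eq_good}.

\medskip
\textbf{Step 5: extracting the chain.}
Let $\gamma(w,z)$ be the number of nodes at which $(w,z)$ is good. It is determined by the chains. At each inner node, select one of the two children by an independent fair coin. \emph{Keep} a pair $(w,z)$, where $z\in K_w$, if at every inner node $u$ on the path to $w$ either the selected child leads to $w$, or $(w,z)$ is good at $u$. Over the coins, this has probability $2^{\gamma(w,z)-L}$.

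The elements of the kept pairs are distinct and form a chain. For two pairs with the same leaf $w$, this holds because $K_w$ is a chain. Otherwise, let $(w',z')$ and $(w,z)$ be kept, with $w'$ below $u0$ and $w$ below $u1$. The first pair is not good at $u$, so the selected child is $u0$. Then the second pair must be good at $u$, and so $z'\to z$.

Put $G_w=\gamma(w,z_w)$ if $w$ is full, and $G_w=0$ otherwise. By (K2), the expected number of kept pairs is
\[2^{-L}\sum_w\E\sum_{z\in K_w}2^{\gamma(w,z)}=2^{-L}\sum_w\E\big[|K_w|\,2^{\gamma(w,z_w)}\big]\ge v\cdot2^{-L}\sum_w\E\big[2^{G_w}-1\big].\]
The path to a uniformly random leaf turns right $L/2$ times on average. Hence~\eqref{eq_good} gives $2^{-L}\sum_w\E[G_w]\ge L/32$. By Jensen's inequality, the expected number of kept pairs is at least $v(2^{L/32}-1)$. This proves (a).
\end{proof}

\section{The matching lower bound}\label{sec_lower}

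\begin{theorem}\label{thm_lower}
Let $d\ge1$ and $1\le v\le m$ be integers, and let
\[n=\min\big\{2^d-1,\ \lfloor(2m/v)^{v/256}\rfloor\big\}.\]
Then $M(d,v,m)\ge n$. On the same classes, a randomized Learner can be forced to make $n/2$ mistakes in expectation. Both bounds remain valid if Learner may call an ERM oracle on arbitrarily labeled samples of the points shown so far, including the current one.
\end{theorem}

In the simple lower bound of~\cite{ks}, the answers of the oracle take arbitrary values on future points. We take these values from a sparse random matrix. This keeps the VC dimension small and still leaves no room for long ladders. Sparse random graphs play a similar role in~\cite{fps}.

\begin{proof}
\textbf{A matrix.}
We first choose a Boolean $n\times n$ matrix $\xi$. If $v<16$, let $\xi=0$. Otherwise, put $a=\lfloor v/8\rfloor$, $b=\lfloor m/8\rfloor$ and $\lambda=2b/a$. Then $2\le a\le b$, $a\ge v/16$ and $\lambda\ge\max\{2,m/v\}$. It follows that $\lambda^2\ge2m/v$ and $n\le\lambda^{a/8}$.

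Let the entries be independent, each equal to $1$ with probability $p=\lambda^{-1/2}$. The expected number of all-one $a\times a$ submatrices is at most $n^{2a}p^{a^2}\le\lambda^{-a^2/4}\le1/2$. Since $\ln\lambda\le\sqrt\lambda$, the expected number of all-zero $b\times b$ submatrices is at most
\[n^{2b}e^{-pb^2}\le\exp\Big(\frac{ab\ln\lambda}4-\frac{ab\sqrt\lambda}2\Big)\le e^{-ab\sqrt\lambda/4}<\frac12.\]
So we can fix a matrix $\xi$ with no submatrix of either kind.

\medskip
\textbf{The strategy of Adversary.}
Assume that $[n]\subseteq X$. For $y\in\{0,1\}^n$, let $H_y$ consist of the functions $f_{i,c}$, where $i\in[n]$ and $c\in\{0,1\}$. They vanish outside $[n]$, and for $j\in[n]$,
\[f_{i,c}(j)=\begin{cases}y_j&\text{if }j<i,\\ c&\text{if }j=i,\\ \xi_{ij}&\text{if }j>i.\end{cases}\]
Adversary starts with $f_{1,0}$. In round $r\le n$ it names the point $r$, the label $y_r$ and the function $f_{r,y_r}$.

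The functions $f_{i,c}$ with $i\le r$ do not depend on $y_r,\ldots,y_n$. Every function from $H_y$ coincides with one of them on $[r]$, so they also suffice to answer all ERM queries in round $r$. Thus nothing that Learner sees before its $r$th prediction depends on $y_r,\ldots,y_n$. Against a deterministic Learner, take $y_r=1-\widehat y_r$. Against a randomized one, a uniformly random $y$ gives $n/2$ mistakes in expectation, and so some fixed $y$ gives at least as many.

\medskip
\textbf{The dimensions of $H_y$.}
Since $|H_y|\le2n<2^{d+1}$, we have $\ldim(H_y)\le d$.

Take a non-empty shattered set, and let $j_0$ be its smallest point. If $f_{i,c}(j_0)\ne y_{j_0}$, then $i\le j_0$, so $f_{i,c}$ coincides with the $i$th row of $\xi$ on the other points. Hence the rows of $\xi$ shatter the other points. For $v<16$, this gives $\vc(H_y)\le1$. For $v\ge16$, the rows of $\xi$ cannot shatter $2a$ points, because then at least $2^a\ge a$ rows would be all-one on the first $a$ of them. So $\vc(H_y)\le2a\le v$.

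All points of a ladder lie in $[n]$. For $v<16$, this gives $\tdim(H_y)\le n\le\lfloor(2m)^{1/16}\rfloor\le m$. Let $v\ge16$, and suppose that there is a ladder of length $8b$. It contains a ladder of length $4b$ whose points $j$ all have the same label $y_j=\sigma$. In this ladder, the first $2b$ functions equal $1$ on the last $2b$ points, and the last $2b$ functions equal $0$ on the first $2b$ points. So there are $2b$ functions $f_{i,c}$ and $2b$ points $j$ with $f_{i,c}(j)=1-\sigma$ throughout. This forces $i\le j$ for all of them. Choose $b$ different values of $i$ among these functions, and then $b$ of the points that differ from these values. We obtain a constant $b\times b$ submatrix of $\xi$, which is impossible as $b\ge a$. Hence $\tdim(H_y)<8b\le m$.
\end{proof}

\begin{corollary}
Equation~\eqref{eq_main} holds for all $d\ge1$ and $1\le v\le m$.
\end{corollary}
\begin{proof}
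Theorem~\ref{thm_lower} gives $M(d,v,m)+1\ge\min\{2^d,(2m/v)^{v/256}\}$. Theorem~\ref{thm_upper} gives $M(d,v,m)\le(2m/v)^{Cv}$, and the algorithm of~\cite{ks} gives $M(d,v,m)=O(256^d)$.
\end{proof}

\section{Proper learning}\label{sec_proper}

In the \emph{proper game} for $H$, which follows~\cite{assos}, Learner must predict with a random function obtained from the oracle. Adversary again starts with $f_0\in H$. In round $r$, Learner first names a probability distribution $\mu_r$ on $\{f_0,\ldots,f_{r-1}\}$. Adversary then names an example $(x_r,y_r)$ and a function $f_r\in H$ that agrees with all examples so far. The \emph{loss} in this round is the probability that a function drawn from $\mu_r$ errs on $(x_r,y_r)$. Let $R_H(T)$ be the optimal worst-case total loss in $T$ rounds. Here the strategy of Learner may depend on $H$ and $T$.

\begin{definition}
Consider the complete $b$-ary tree of depth $k\ge1$, with children ordered from left to right. A \textbf{$(k,b)$-error tree} for $H$ assigns a function $h_w\in H$ to each leaf $w$, and an example to each node $u$ other than the root, so that
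\begin{itemize}
\item $h_w$ errs on the example of $u$ if $w$ is in the subtree of $u$;
\item $h_w$ agrees with the example of $u$ if $w$ is to the right of the subtree of $u$;
\item some $h^*\in H$ agrees with all the examples.
\end{itemize}
The \textbf{rank} $\rk(H)$ is the supremum of all $k$ such that $H$ has a $(k,b)$-error tree for every $b$. It is $0$ if there is no such $k$.
\end{definition}

\begin{theorem}\label{thm_proper}
Let $|H|\ge2$. If $\ldim(H)$ is infinite, then $R_H(T)=T$. Otherwise, $k=\rk(H)$ is at most $\ldim(H)$, and
\[R_H(T)=\Theta\big(T^{k/(k+1)}\big),\]
with constants depending on $H$. The upper bound is attained by a strategy that depends only on $T$. For every $d\ge1$, there is a class with $\rk(H)=\ldim(H)=d$.
\end{theorem}

\begin{proof}
\textbf{Rank and Littlestone dimension.}
If $\ldim(H)$ is infinite, take a ladder of length $T+1$. Adversary plays the examples $(p_r,0)$ and the functions $f_r=h_{r+1}$, and the loss is $1$ in every round.

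In a $(k,2)$-error tree, the example of the left child of the root separates the functions of the left subtree from those of the right subtree. By induction and Proposition~\ref{prop_ldim}, the functions of the tree have Littlestone dimension at least $k$. So $\rk(H)\le\ldim(H)$.

The indicators of sets of size at most $d$ form a class of Littlestone dimension $d$. It has a $(d,b)$-error tree for every $b$. Indeed, give the non-root nodes distinct points with label $0$, let $h_w$ be the indicator of the points on the path to $w$, and let $h^*=0$.

\medskip
\textbf{The strategy of Adversary.}
Since $|H|\ge2$, Adversary can cause loss $1$ in the first round. This settles the case $k=0$. Let $k\ge1$, and take a $(k,b)$-error tree with $b=\lceil T^{1/(k+1)}\rceil$.

Adversary keeps a current leaf $w$, initially the leftmost one, and always answers with $h_w$. If $\mu_r$ gives $h_w$ probability more than $1/2$, Adversary plays the example of $w$ and moves to the next leaf before answering. After the last leaf it answers with $h^*$ and plays only examples that agree with $h^*$.

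Otherwise, the functions of the leaves to the left of $w$ have total probability at least $1/2$. These leaves are covered by the subtrees of fewer than $kb$ nodes, namely the left siblings of $w$ and of its ancestors. The example of one of these nodes causes loss at least $1/(2kb)$. Adversary plays it and stays at $w$.

All examples played come from subtrees to the left of the current leaf, so the answers are legal. Either all $b^k$ leaves are used up, or every round causes loss at least $1/(2kb)$. The total loss is at least $\min\{b^k/2,\,T/(2kb)\}=\Omega(T^{k/(k+1)})$.

\medskip
\textbf{The strategy of Learner.}
Let $q=\lceil\log(T+1)\rceil$. Learner works in phases, each of which has two parts.
\begin{enumerate}
\item In each round $r$, put all the probability on $f_{r-1}$. If it errs, \emph{store} it together with the example of this round. Continue until $q$ functions have been stored in this phase.
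\item Give weight $1$ to every function stored in this or an earlier phase. In each round, play the distribution proportional to the weights, and then halve the weights of the functions that erred. Continue until the loss in this part reaches $4q$.
\end{enumerate}
The loss in a phase is at most $6q$. In the second part, a round with loss $\alpha$ multiplies the total weight by $1-\alpha/2$. So at the end of this part the total weight is at most $Te^{-2q}\le2^{-q}$. Hence every function stored so far has erred in at least $q$ rounds of this part.

Fix $b$ such that $H$ has no $(k+1,b)$-error tree. Any $b$ stored functions, in the order of storing and with their own examples, form a $(1,b)$-error tree with $h^*=f_T$. If $k=0$, fewer than $b$ functions are therefore ever stored. For $T\ge2^b$, the first part of the first phase then never ends, and the loss is less than $b$.

Now let $k\ge1$, and let $J$ be the number of completed phases. The total loss is at most $6q(J+1)$, so we may assume that $J\ge1$. At least $J/2$ completed phases have at most $2T/J$ rounds each. Let $S$ be the set of functions stored in these phases. They are distinct, since each errs on an example with which the later ones agree. Put $n=qJ/2$ and $\varepsilon=n/T\le1$. Then $|S|\ge n$.

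Consider a non-empty $S'\subseteq S$ and the last phase in which a member of $S'$ was stored. Every member of $S'$ errs in at least an $\varepsilon$ fraction of the rounds of the second part of this phase. By averaging,
\begin{equation}\label{eq_cover}
\text{at least $\varepsilon|S'|$ members of $S'$ err on one example of this phase.}
\end{equation}

Define $n_1=b$ and $n_{j+1}=b(n_j/\varepsilon+q)$. We claim that every $S'\subseteq S$ with $|S'|\ge n_j$ yields a $(j,b)$-error tree, with functions from $S'$ and with examples from phases in which members of $S'$ were stored. We have seen this for $j=1$. Let $|S'|\ge n_{j+1}$. A phase contributes at most $q$ functions, so cutting $S'$ greedily at the ends of phases gives $b$ consecutive groups, each of size at least $n_j/\varepsilon$. For each group, create a child of the root and give it the example from~\eqref{eq_cover}. At least $n_j$ functions of the group err on this example, and we build the subtree of the child from them by induction. The functions of later groups were stored in later phases, so they agree with all examples of this subtree. This proves the claim, again with $h^*=f_T$.

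It follows that $n<n_{k+1}=O(\varepsilon^{-k}+q\varepsilon^{1-k})$, where the constant depends on $k$ and $b$. Substituting $\varepsilon=n/T$, we get $n^{k+1}=O(T^k)$ or $n^k=O(qT^{k-1})$. Since $q=O(\log T)$ and $(k-1)/k<k/(k+1)$, in both cases $n=O(T^{k/(k+1)})$. The total loss is at most $12n+6q=O(T^{k/(k+1)})$.
\end{proof}

\end{document}
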